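\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Critical Delays Beyond Linearization: Lagged and Averaged Information in Two or More Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When customers choose among identical infinite-server queues by a logit rule based on old information, the balanced state of the fluid model loses stability at a critical threshold. Pender, Rand and Wesson found this threshold by linearization. We ask whether it also governs large disturbances. For two queues we prove that it does, whenever the age of the information is a constant plus a finite sum of independent uniform and exponential variables. Every solution then converges, up to and including the threshold. This covers constant delays, moving averages, Erlang delays and their combinations. For every $N\ge3$ queues the statement is false: under any sufficiently long moving average, periodic solutions exist a fixed fraction below the critical arrival rate. For a pure moving average with window $\Delta$, service rate $\mu$ and $N\ge\mu\Delta\ge160$, global stability ends at an arrival rate of order $N\mu\log(\mu\Delta)$, although local stability lasts beyond $N\mu^2\Delta/2$.
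\end{abstract}

\section{Introduction}

The congestion figures that a service shows its customers are seldom current. Hospitals, for instance, post waiting times that are averaged over several hours \cite{dong}, and a further lag arises while the figure is published and the patient travels. Customers who act on such figures may crowd into one queue and then into another. A manager would like to know when the queues will return to balance, and needs the answer to hold after a surge as well as after a small fluctuation.

Pender, Rand and Wesson \cite{prw} studied this question for two queues with total arrival rate $\lambda$ and service rate $\mu$. For a constant delay and $\lambda>2\mu$, they showed that the linearized system changes stability at
\begin{equation}\label{dcr}
\Delta_{cr}=\frac{2\arccos(-2\mu/\lambda)}{\sqrt{\lambda^2-4\mu^2}}.
\end{equation}
They also derived a transcendental equation for the critical window of a moving average. Later work treats the size of the oscillations near the bifurcation \cite{nprw}, $N$ queues with other announcements or choice functions \cite{velocity,doldo}, general delay distributions \cite{np}, and Erlang travel times \cite{abe}. The stability thresholds in these papers are local.

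The closest global result that we know concerns two queues with a constant delay. The imbalance then solves a scalar equation with monotone $\tanh$ feedback, and Krisztin \cite{krisztin} describes the global attractor of such equations. We claim no novelty in that special case. That theory is built on a single discrete delay and does not cover a moving average.

We borrow ideas from two other fields. Our stability proof uses the multiplier method of control theory, due to Brockett and Willems \cite{bw}, O'Shea \cite{oshea}, and Zames and Falb \cite{zf}. In general this method gives only sufficient conditions. Our contribution is an inequality which shows that it loses nothing for two queues and the delays considered here. Our periodic solutions solve the traveling wave equation of the optimal velocity traffic model \cite{bando}. In models of that kind, jams are known to coexist with stable uniform flow \cite{igarashi}. We start from two approximations used there, the Korteweg--de Vries scaling \cite{mn,hattam} and the step function limit \cite{sy}, and construct exact solutions of the queueing model from them.

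\subsection{Main Contributions of Paper}

Longer averaging windows can restore stability, so we express each threshold as a critical arrival rate $\lambda_{cr}$ for a given delay.
\begin{itemize}
\item For two queues, and delays composed of a constant and finitely many independent uniform and exponential parts, the equilibrium is globally asymptotically stable exactly when $\lambda\le\lambda_{cr}$ (Theorem \ref{main}). Both thresholds of \cite{prw} are special cases.
\item For every $N\ge3$, every constant lag, and every sufficiently long averaging window, a periodic solution exists at an arrival rate a fixed fraction below $\lambda_{cr}$ (Theorem \ref{three}).
\item For a pure moving average with $\mu\Delta\ge160$, we locate the end of global stability within an absolute factor when $N\ge\mu\Delta$, and within a factor $O(\log N)$ otherwise (Theorem \ref{many}).
\end{itemize}

\subsection{Organization of Paper}

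Section \ref{sec_gen} introduces the model and proves the global stability theorem. Section \ref{sec_MA} constructs oscillations below the local threshold under moving averages. Section \ref{sec_end} lists the questions that remain.

\section{General Delay Fluid Model}\label{sec_gen}

Consider $N\ge2$ infinite-server queues. The announcement $m_i$ is an average of past values of $q_i$, weighted by the law of a random variable $Y\ge0$:
\begin{equation}\label{model}
\dot q_i=\lambda p_i-\mu q_i,\qquad
p_i(t)=\frac{e^{-m_i(t)}}{\sum_{j=1}^Ne^{-m_j(t)}},\qquad
m_i(t)=\E\,q_i(t-Y).
\end{equation}
The two models of \cite{prw} have $N=2$, with $Y=\Delta$ or $Y$ uniform on $[0,\Delta]$. Initial histories are bounded continuous functions on $(-\infty,0]$, with the supremum norm. The equilibrium is
\[
q_1=\dots=q_N=k,\qquad k=\frac{\lambda}{N\mu}.
\]
It is \emph{globally asymptotically stable} if it is Lyapunov stable and attracts every solution.

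We call $Y$ \emph{admissible} if it is the sum of a constant $D\ge0$ and finitely many independent variables, each uniform on some $[0,W_j]$ or exponential with some mean $\tau_j$. We leave out $Y=0$ and a single exponential, for which there is no critical value.

Let $X=Y+S$, where $S$ is an independent exponential variable with rate $\mu$, and include its mean among the $\tau_j$. Put $\varphi(r)=\E e^{-rX}$. Then $\varphi(i\omega)=A(\omega)e^{-i\Theta(\omega)}$, where
\begin{align*}
A(\omega)&=\prod_j\frac{\sin(\omega W_j/2)}{\omega W_j/2}\prod_j\frac1{\sqrt{1+\omega^2\tau_j^2}},\\
\Theta(\omega)&=\omega D+\sum_j\frac{\omega W_j}2+\sum_j\arctan(\omega\tau_j).
\end{align*}
The phase $\Theta$ is increasing and concave on $[0,\infty)$, and it eventually exceeds $\pi$. Define $\omega_0$, $\kappa$ and $\lambda_{cr}$ by
\begin{equation}\label{crit}
\boxed{\ \Theta(\omega_0)=\pi,\qquad \kappa=\frac1{A(\omega_0)},\qquad \lambda_{cr}=N\mu\kappa.\ }
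\end{equation}
Each $\omega_0W_j/2$ is less than $\pi$, so $1<\kappa<\infty$.

\begin{theorem}\label{main}
Let $Y$ be admissible.
\begin{enumerate}
\item[(a)] The equilibrium is locally asymptotically stable for $\lambda<\lambda_{cr}$ and unstable for $\lambda>\lambda_{cr}$.
\item[(b)] It is globally asymptotically stable if $\lambda\le2\mu\kappa$ or if $ke^k\le\kappa$.
\end{enumerate}
In particular, for two queues the equilibrium is globally asymptotically stable if and only if $\lambda\le\lambda_{cr}$.
\end{theorem}

\begin{proof}
The key fact is Proposition \ref{freq} below, which provides $\beta>0$ such that
\begin{equation}\label{fi}
1+\kappa A(\omega)\Big(\cos\Theta(\omega)+\frac\beta\omega\sin\Theta(\omega)\Big)\ge0\qquad\text{for all }\omega>0.
\end{equation}
With $M(\omega)=i\omega/(\beta+i\omega)$, this says that $\operatorname{Re}[M(1+\kappa\varphi(i\omega))]\ge0$. Since $\operatorname{Re}M\ge0$, it follows that
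\begin{equation}\label{mult}
\operatorname{Re}\big[M(\omega)(1+g\varphi(i\omega))\big]\ge0\qquad\text{for }\omega\in\R,\ 0\le g\le\kappa.
\end{equation}

\paragraph{Locating the characteristic roots}
Writing each exponential stage as a differential equation turns \eqref{model} into a retarded equation with bounded delay. Its equilibrium is asymptotically stable if all characteristic roots have negative real part, and has a nontrivial unstable manifold if some root has positive real part \cite{hale}. The total queue length relaxes at rate $\mu$. The differences between queues give the equation $1+k\varphi(r)=0$.

Roots with $\operatorname{Re}r\ge0$ satisfy $|1+r/\mu|\le k$. They therefore stay bounded, and there are none for $k<1$. An imaginary root has $\varphi(i\omega)=-1/k$, so \eqref{fi} forces $k\ge\kappa$. Every imaginary root is simple and moves to the right as $k$ grows, because
\[
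\Big(k\frac{dr}{dk}\Big)^{-1}=-\frac{\varphi'(i\omega)}{\varphi(i\omega)}=\Theta'(\omega)+i\frac{A'(\omega)}{A(\omega)}
\]
has positive real part. Since $i\omega_0$ is a root at $k=\kappa$, part (a) follows.

\paragraph{Reducing to solutions on the whole line}
For (b), it suffices to show that the equilibrium is the only bounded solution on $\R$. Indeed, solutions $q^n$ with uniformly bounded histories are uniformly bounded and uniformly Lipschitz for $t\ge0$. If $t_n\to\infty$, a subsequence of $q^n(t_n+\cdot)$ converges locally uniformly to a bounded solution on $\R$. If this limit must be the equilibrium, then solutions converge uniformly over bounded sets of histories. Continuous dependence on finite time intervals then gives Lyapunov stability.

So let $q$ be a bounded solution on $\R$, and put $x_i=k-m_i$ and $y_i=p_i-1/N$. Variation of constants gives
\begin{equation}\label{loop}
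x(t)=-\frac\lambda\mu\,\E\,y(t-X),\qquad p_i=e^{x_i-\zeta},\qquad \zeta=\log\sum_je^{x_j}.
\end{equation}
Hence $\sum_ix_i=0$ and $x_i\le k$. Jensen's inequality gives $\zeta\ge\log N$, so $p_i\le e^k/N$. Set
\[
\Lambda=\min\{1/2,\ e^k/N\},\qquad g=\lambda\Lambda/\mu.
\]
The hypothesis of (b) is that $g\le\kappa$.

\paragraph{Deriving an entropy identity}
Let $H(p,p')=\sum_ip_i\log(p_i/p_i')$. Any two distinct values $p,p'$ of $p(\cdot)$ satisfy
\[
H(p,p')>\frac{|p-p'|^2}{2\Lambda}.
\]
For $\Lambda=1/2$ this follows from the strict form of Pinsker's inequality, since a vector $w$ with zero sum has $|w|^2\le\|w\|_1^2/2$. For $\Lambda=e^k/N$ it follows from Taylor's theorem for $u\log u$.

Let $Z$ be exponential with rate $\beta$, and define
\[
B(t)=\E\Big[H\big(p(t),p(t-Z)\big)-\frac{|y(t)-y(t-Z)|^2}{2\Lambda}\Big].
\]
Then $B\ge0$, and $B\equiv0$ forces $p$ to be constant. In that case $x=-\lambda y/\mu$, while $x\cdot y=\sum_i(p_i-1/N)\log(Np_i)\ge0$. Thus $B\equiv0$ holds only at the equilibrium.

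By \eqref{loop},
\[
H\big(p(t),p(t-s)\big)=y(t)\cdot\big(x(t)-x(t-s)\big)-\zeta(t)+\zeta(t-s).
\]
With $V=\zeta-|y|^2/(2\Lambda)$, we obtain
\begin{equation}\label{ident}
B(t)=-\frac1\Lambda\,y(t)\cdot(\nu*y)(t)-\E\big[V(t)-V(t-Z)\big].
\end{equation}
Here $\nu$ is the finite signed measure on $[0,\infty)$ with Fourier transform $M(\omega)(1+g\varphi(i\omega))$. Its total variation $|\nu|$ has a finite first moment.

\paragraph{Integrating the identity}
Let $y_T$ equal $y$ on $[-T,T]$ and vanish elsewhere. Plancherel's theorem and \eqref{mult} give $\int y_T\cdot(\nu*y_T)\ge0$. Therefore \eqref{ident} yields
\begin{align}
\int_{-T}^TB\le{}&\frac1\Lambda\int|\nu|(ds)\int_{-T}^{-T+s}|y(t)|\,|y(t-s)|\,dt\nonumber\\
&+\E\Big|\int_{T-Z}^TV-\int_{-T-Z}^{-T}V\Big|.\label{bdry}
\end{align}
The right side is bounded in $T$, so $B$ is integrable. Every limit of translates $q(t_n+\cdot)$ with $|t_n|\to\infty$ then has $B\equiv0$, and so is the equilibrium. It follows that $y\to0$ and $V\to\log N$ as $t\to\pm\infty$. By dominated convergence, the right side of \eqref{bdry} now tends to zero. Hence $B\equiv0$, and $q$ is the equilibrium.
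\end{proof}

For $N=2$ and $Y=\Delta$, the condition $\lambda\le\lambda_{cr}$ says that $\lambda\le2\mu$ or $\Delta\le\Delta_{cr}$, with $\Delta_{cr}$ given by \eqref{dcr}. For $N=2$ and Erlang $Y$, the theorem shows that the local boundaries in \cite{np,abe} are global boundaries for \eqref{model}.

\subsection{The Frequency Inequality in the General Delay Model}

It remains to prove \eqref{fi}. The difficulty comes from averaging. With a long window, the curve $\kappa\varphi(i\omega)$ returns close to $-1$ many times, and a single $\beta$ must work for every return.

\begin{proposition}\label{freq}
For admissible $Y$, inequality \eqref{fi} holds with
\[
\beta=\omega_0\rho_0,\qquad \rho_0=-\frac{A'(\omega_0)}{A(\omega_0)\Theta'(\omega_0)}>0.
\]
\end{proposition}

\begin{proof}
Write $\rho=\beta/\omega$. Let $W$ be the longest window. If there is no window, the first step covers all $\omega>0$.

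\paragraph{Frequencies below $2\pi/W$}
Here $R=1/(\kappa A)$ is a product of positive, increasing, convex functions of $\omega$, so it is increasing and convex. Also $\omega$ is an increasing convex function of $\phi=\Theta-\pi$. Thus $R$ is convex in $\phi$, with $R(0)=1$ and $R'(0)=\rho_0$. We must show that $R\ge\cos\phi+\rho\sin\phi$.

If $\phi\ge0$, then $\rho\le\rho_0$, and $R\ge1+\rho_0\phi$ suffices. If $-\pi<\phi<0$, then $\rho\sin\phi\le\rho_0\sin\phi$, and
\[
R(\phi)-\cos\phi-\rho_0\sin\phi=\int_\phi^0\sin(u-\phi)\,\big(R''(u)+R(u)\big)\,du\ge0.
\]

\paragraph{Separating the longest window}
From now on $v=\omega W/2\ge\pi$. Write $\Theta=v+\theta$ and $A=A_1\sin v/v$, where $\theta=\sum_j\theta_j$ collects the phases of the other summands of $X$. Let $v_0$ and $\theta_0=\pi-v_0$ be the values at $\omega_0$, and put
\[
n=\frac\omega{\omega_0}>1,\quad s=\sin\theta_0,\quad c=\cos\theta_0,\quad z=ns,\quad a=\frac{A_1(\omega)}{A_1(\omega_0)}.
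\]
Concavity gives $\theta_0\le\theta\le n\theta_0$. At $\omega_0$, every other window has phase at most $\min\{v_0,\pi-v_0\}\le\pi/2$. The function $\sin u/u$ decreases on $[0,\pi]$ and has modulus at most $1/\pi$ afterwards, so $|a|\le1$. Inequality \eqref{fi} becomes
\begin{equation}\label{goal}
aJ\le2z,\qquad J=-2\sin v\,\big[\cos(\theta+v)+\rho\sin(\theta+v)\big].
\end{equation}

\paragraph{Bounding the slope}
Put $b=\omega_0\theta'(\omega_0)$ and $f=-\omega_0A_1'(\omega_0)/A_1(\omega_0)$. Then
\[
w:=\rho z=\rho_0s=\frac{s(1+f)+v_0c}{b+v_0}.
\]
At every frequency, each summand satisfies $|\sin\theta_j\cos\theta_j|\le\omega\theta_j'\le\theta_j$. Summing gives
\begin{equation}\label{phase}
|\sin\theta\cos\theta|\le\omega\theta'\le\theta.
\end{equation}
A constant, uniform or exponential summand contributes $0$, $1-\theta_j\cot\theta_j$ or $\sin^2\theta_j$ to $f$, with $\theta_j$ evaluated at $\omega_0$. Hence $0\le f\le\sum_j\sin^2\theta_j$.

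Suppose that $\theta_0\le\pi/2$. Then $f\le s^2$, since $\sin^2$ is superadditive on $[0,\pi/2]$. We also have $sc\le b\le\theta_0$, $\theta_0c\le s$ and $v_0\ge3/2+c$. These give
\[
0\le w-c=\frac{s(1+f)-bc}{b+v_0}\le\frac{2s^3}{3/2+c}\le s^3\Big(\frac12+\frac1{1+c}\Big)\le\frac s2+1-c.
\]
Therefore
\begin{equation}\label{wb}
c\le w\le1+s/2\qquad\text{when }\theta_0\le\pi/2.
\end{equation}
If $\theta_0>\pi/2$, then $c<0$ and $s\le v_0$. The elementary bound $\sin^2u\le3u/4$ for $u\ge0$ gives $w\le1+f\le1+3\pi/4$. In both cases $w<2\sqrt3$.

\paragraph{The case $z\ge2$}
Here $\rho=w/z<\sqrt3$, so $|aJ|\le2\sqrt{1+\rho^2}\le4\le2z$.

In the two remaining cases $z<2$. This forces $\theta_0<\pi/2$, because $v_0\le\pi/2$ would give $z=n\sin v_0\ge2v/\pi\ge2$. Thus \eqref{wb} applies, and $\theta\le n\theta_0\le\pi z/2<\pi$. In particular $0<a\le1$, so it is enough to prove $J\le2z$.

\paragraph{The case $z<2$ and $n<2$}
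We have $\pi\le v\le v+\theta\le n\pi<2\pi$, so the coefficient of $\rho$ in $J$ is nonpositive. By \eqref{phase}, $\omega\cot\theta$ is nonincreasing while $\theta<\pi$. Hence $\cot\theta\le c/z\le\rho$. Replacing $\rho$ by $\cot\theta$ gives
\[
J\le\frac{\cos(2\theta+2v)-\cos2\theta}{\sin\theta}\le2\sin\theta\le\frac{2\theta s}{\theta_0}\le2z.
\]

\paragraph{The case $z<2$ and $n\ge2$}
Now $\sin(\theta/2)\le\sin(n\theta_0/2)\le z/2$, so $\sin\theta\le z$ and $1-\cos\theta\le z^2/2$. It follows that
\begin{align*}
J&=\sin\theta-\rho\cos\theta-\sin(\theta+2v)+\rho\cos(\theta+2v)\\
&\le z+\frac{wz}2+\sqrt{1+\rho^2}-\rho.
\end{align*}
Since $w<2$, squaring shows that the last expression is at most $2z$ exactly when $|1-w|\le z(2-w)/2$. As $z\ge2s$, it suffices that $|1-w|\le s(2-w)$. For $w\le1$, \eqref{wb} gives $1-w\le1-c\le s$. For $w\ge1$, it gives $w-1\le s/2$ and $2-w\ge1/2$. This proves \eqref{goal}.
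\end{proof}

\section{Moving Average Delay Fluid Model}\label{sec_MA}

We now take $Y$ uniform on $[D,D+\Delta]$. Customers then see an average over a window of length $\Delta$, reported with a lag $D\ge0$. For $D=0$, equation \eqref{crit} gives
\begin{equation}\label{macrit}
\lambda_{cr}=\frac{N\Delta}2(\mu^2+\omega_0^2),\qquad \frac{\omega_0\Delta}2+\arctan\frac{\omega_0}\mu=\pi.
\end{equation}
For two queues this is the first Hopf curve of \cite{prw}, and by Theorem \ref{main} no oscillation persists on or below it. In particular, any window $\Delta\ge\lambda/\mu^2$ balances two queues from every initial state. With a third queue, the local threshold no longer gives such a guarantee.

\begin{theorem}\label{three}
Fix $N\ge3$, $\mu>0$ and $D\ge0$. There are $\eta>0$ and $\Delta_0$ such that, for every $\Delta\ge\Delta_0$, the moving average model has a nonconstant periodic solution for some $\lambda\le(1-\eta)\lambda_{cr}$. At that arrival rate the equilibrium is locally, but not globally, asymptotically stable.
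\end{theorem}

\begin{proof}
Rescale time so that $\mu=1$.

\paragraph{Reducing to a scalar equation}
Split the queues into groups of sizes $N_1$ and $N-N_1$, with equal lengths inside each group. Put
\[
\alpha=\frac{N_1}N,\quad \sigma(\xi)=\frac1{1+e^{-\xi}},\quad \xi_*=\sigma^{-1}(\alpha),\quad c=\frac{k}{\alpha(1-\alpha)\Delta}.
\]
The first group receives the fraction $p=\sigma(\xi)$ of arrivals, where $\xi=\xi_*-m_1+m_N$. Subtracting the equations for the two groups and averaging over the window gives
\begin{equation}\label{scalar}
\dot\xi(t)+\xi(t)=\xi_*-c\int_{t-D-\Delta}^{t-D}\big(p(u)-\alpha\big)\,du.
\end{equation}
Conversely, given a nonconstant periodic solution of \eqref{scalar}, take the periodic solutions of the linear equations for the $q_i$ with these arrival fractions. They form a nonconstant periodic solution of \eqref{model}.

If $\Delta+h$ is a multiple of the period, then \eqref{scalar} is equivalent to the pair
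\begin{align}
\dot\xi(t)+\xi(t)-c\int_{t-D}^{t-D+h}p(u)\,du&=\text{constant},\label{wave}\\
\bar p-\alpha+\frac{\bar\xi-\xi_*}{c\Delta}&=0,\label{mean}
\end{align}
where a bar denotes the mean over a period. Equation \eqref{wave} says that, at each frequency $\vartheta\ne0$, the Fourier coefficient of $\xi$ is that of $p$ multiplied by $ch\Gamma(\vartheta)$, where
\[
\Gamma(\vartheta)=\frac{e^{-i\vartheta D}(e^{i\vartheta h}-1)}{i\vartheta h(1+i\vartheta)}.
\]
In this proof we take $N_1=1$ and set
\[
h_0=2(1+D),\qquad d=\frac12+\frac{h_0^2}{24}\ge\frac23,\qquad \gamma(a)=\frac{\sigma''(a)}{2d\sigma'(a)}.
\]
The assumption $N\ge3$ enters through $\gamma_*=\gamma(\xi_*)=(1-2/N)/(2d)>0$.

\paragraph{Choosing a limiting profile}
The equation $U''=U-\gamma_*U^2$ has a homoclinic loop filled with periodic orbits. Their period $L$ tends to infinity at the loop, and $\bar U\to0$ there. Differentiating the equation and multiplying by $U'$ gives
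\[
\Omega:=\frac{\int U''^2}{\int U'^2}=-1+2\gamma_*\frac{\int UU'^2}{\int U'^2}.
\]
On the loop $U'^2=U^2(1-2\gamma_*U/3)$. Hence, as the orbit approaches the loop,
\[
\Omega\to-1+3\,\frac{\int_0^1u^2\sqrt{1-u}\,du}{\int_0^1u\sqrt{1-u}\,du}=\frac57.
\]
We may therefore fix a nonconstant $L$-periodic solution $U_0$ with
\begin{equation}\label{profile}
\Omega/2+2\gamma_*\bar U_0<1/2.
\end{equation}
Since the period is unbounded, we may also require its derivative with respect to the energy to be nonzero at $U_0$. The kernel of the self-adjoint operator $\mathcal L=1-\partial^2-2\gamma_*U_0$ on $L$-periodic functions is then spanned by $U_0'$.

\paragraph{Continuing the profile to an exact solution}
Let $j\ge1$ be an integer and put $\epsilon_0=jL/\Delta$. All limits below are taken as $\epsilon_0\to0$, uniformly in $j$. In this limit $\Delta\to\infty$. The unknowns are $(U,\rho,a)$ near $(U_0,0,\xi_*)$, with $U$ in the Sobolev space $H^3$ of $L$-periodic functions. Put
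\[
h=h_0-2d\rho\epsilon_0,\quad \epsilon=\frac{jL}{\Delta+h},\quad c=\frac{1-d\epsilon^2}{h\sigma'(a)},\quad \xi(t)=a+\epsilon^2U(\epsilon t).
\]
The value of $c$ determines $\lambda$. Define $\mathcal N$ by
\[
ch\big(\sigma(a+\epsilon^2U)-\sigma(a)\big)=(1-d\epsilon^2)\epsilon^2U+d\epsilon^4\mathcal N.
\]
Then $\mathcal N\to\gamma(a)U^2$ in $H^3$, uniformly on bounded sets. Equation \eqref{wave} holds if $U=K\mathcal N$, where $K$ is the Fourier multiplier
\[
K(n)=\frac{d\epsilon^2\Gamma(\epsilon n)}{1-(1-d\epsilon^2)\Gamma(\epsilon n)},\qquad n\in\frac{2\pi}L\mathbb Z.
\]
Taylor expansion gives $K(n)\to(1+i\rho n+n^2)^{-1}$ for each $n$. From $|\Gamma(\vartheta)|\le(1+\vartheta^2)^{-1/2}$ we also get $|K(n)|\le d(2+|n|)/n^2$ for $n\ne0$ and small $\epsilon$. Thus $K$ is uniformly bounded from $H^3$ to $H^4$. As an operator on $H^3$, it is norm continuous in $\rho$ and converges in norm, uniformly for bounded $\rho$.

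Consider the map whose three components are $U-K\mathcal N$, the integral $\int_0^LUU_0'$, and the left side of \eqref{mean}. It is a compact perturbation of the identity. Near $(U_0,0,\xi_*)$ it converges uniformly to
\[
\Big(U-(1+\rho\partial-\partial^2)^{-1}\gamma(a)U^2,\ \int_0^LUU_0',\ \sigma(a)-\alpha\Big),
\]
which vanishes at $(U_0,0,\xi_*)$. A vector $(U_1,\rho_1,a_1)$ in the kernel of the derivative there has $a_1=0$ and $\mathcal LU_1+\rho_1U_0'=0$. Testing against $U_0'$ gives $\rho_1=0$, and the second component then gives $U_1=0$. By the Fredholm alternative the derivative is invertible, so this zero has Leray--Schauder index $\pm1$. For all small $\epsilon_0$ the original map therefore has a zero, and these zeros can be chosen to converge to $(U_0,0,\xi_*)$. They give nonconstant periodic solutions of \eqref{scalar}.

\paragraph{Computing the arrival rate}
The integral of $\sigma(\xi)\dot\xi$ over a period vanishes. In terms of the Fourier coefficients $\hat p_n$ of $\sigma(a+\epsilon^2U)$, this reads
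\[
\sum_nn\operatorname{Im}\Gamma(\epsilon n)\,|\hat p_n|^2=0.
\]
Uniformly for real $\vartheta$,
\[
\operatorname{Im}\Gamma(\vartheta)=\tfrac12(h-h_0)\vartheta+\big(\tfrac13+o(1)\big)\vartheta^3+O(|\vartheta|^5).
\]
Moreover, $\epsilon^{-2}(\sigma(a+\epsilon^2U)-\sigma(a))\to\sigma'(\xi_*)U_0$ in $H^3$. Hence
\[
h_0-h=\tfrac23\big(\Omega+o(1)\big)\epsilon^2.
\]
Next, $\bar p=\sigma(\bar\xi)+O(\epsilon^4)$. Since $\sigma(\bar\xi)-\alpha$ and $\bar\xi-\xi_*$ have the same sign, \eqref{mean} gives $\bar\xi=\xi_*+O(\epsilon^4)$. Thus $\xi_*-a=(\bar U_0+o(1))\epsilon^2$. Using $k=c\Delta\sigma'(\xi_*)$, we find
\begin{align*}
\frac{h_0k}\Delta&=\frac{h_0}h\,(1-d\epsilon^2)\,\frac{\sigma'(\xi_*)}{\sigma'(a)}\\
&=1+\epsilon^2\Big(\frac{2\Omega}{3h_0}-d+2d\gamma_*\bar U_0+o(1)\Big)\le1-\frac{d\epsilon^2}2
\end{align*}
for small $\epsilon_0$, by \eqref{profile} and $2/(3h_0)\le d/2$.

On the other hand, $\sin(\omega_0\Delta/2)=\sin(\omega_0D+\arctan\omega_0)\le\omega_0h_0/2$, which gives $\kappa\ge\Delta/h_0$. Therefore $\lambda/\lambda_{cr}=k/\kappa\le1-d\epsilon^2/2$.

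Finally, fix $\epsilon_1>0$ so that these conclusions, and $\epsilon\ge\epsilon_0/2$, hold whenever $\epsilon_0\le2\epsilon_1$. For every $\Delta\ge L/\epsilon_1$, some $j$ places $\epsilon_0$ in $[\epsilon_1,2\epsilon_1]$. The theorem follows with $\eta=d\epsilon_1^2/8$.
\end{proof}

\subsection{The Global Threshold in the Moving Average Model}

The gap in Theorem \ref{three} may be small. With many queues and a long window, however, most of the locally stable range of arrival rates supports large oscillations.

\begin{theorem}\label{many}
There is an absolute constant $C$ such that the following holds for $D=0$, $N\ge2$ and $\mu\Delta\ge160$.
\begin{enumerate}
\item[(a)] The equilibrium is globally asymptotically stable if
\[
\lambda/\mu\le\max\big\{\mu\Delta,\ \tfrac12N\log(\mu\Delta)\big\}.
\]
\item[(b)] A periodic solution exists whenever
\[
\lambda/\mu\ge C(N+\mu\Delta)\log\min\{N,\mu\Delta\}.
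\]
In each of its periods, the share of arrivals joining a fixed set of at most $N/2$ queues rises above $0.999$ and falls below $0.001$.
\end{enumerate}
\end{theorem}

\begin{proof}
Again take $\mu=1$. By \eqref{macrit}, $\kappa>\Delta/2$. If $k\le\frac12\log\Delta$, then $ke^k\le\frac12\sqrt\Delta\log\Delta\le\Delta/2$. Part (a) thus follows from Theorem \ref{main}(b). For (b), we solve \eqref{scalar} with $p$ close to a square wave.

\paragraph{Choosing the groups}
Take $N_1=\lceil40N/\Delta\rceil$. Then
\[
\alpha\Delta\ge40,\qquad \frac1{\min\{N,\Delta\}}\le\alpha\le\frac12,\qquad c\ge\frac\lambda{40N+\Delta}.
\]
Put $\delta=\alpha/1000$. With $C=440000$, the hypothesis of (b) gives
\begin{equation}\label{gain}
c\ge1000\log(1/\delta).
\end{equation}

\paragraph{Defining a fixed point problem}
Consider triples $(u,h,\ell)$ with
\[
u\in C\big([0,\Delta+2],[-2,2]\big),\qquad h\in[1,2],\qquad \ell\in[\alpha\Delta/2,\,3\alpha\Delta/2].
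\]
Put $T=\Delta+h$, so that $\ell\ge20$ and $T-\ell\ge20$. Let $\chi$ be the $T$-periodic indicator of $[0,\ell]$. We define a $T$-periodic function $p$ by its values on $[0,T)$. Within distance $1/200$ of a jump of $\chi$, let $p=\sigma(cu)$. Elsewhere, let $p$ be the point of $[\chi-\delta,\chi+\delta]$ nearest to $\sigma(cu)$. Then $0\le p\le1$. Set
\[
z(t)=\int_0^\infty e^{-s}p(t-s)\,ds,\qquad F(t)=\int_t^{t+h}z(s)\,ds,
\]
and map $(u,h,\ell)$ to
\begin{equation}\label{map}
\Big(F-F(0),\quad h+F(\ell)-F(0),\quad \ell+\alpha\Delta+\frac{\xi_*}c+F(0)-\int_0^Tp\Big).
\end{equation}
This map is continuous, because $p$ depends continuously on the triple in $L^1_{\rm loc}$. It is compact, because $0\le F\le2$ and $|F'|\le1$.

\paragraph{Comparing with a single step}
Let $z_0(t)=\max\{1-e^{-t},0\}$ and $G(t)=\int_t^{t+h}z_0$. For $-(T-\ell)/2\le t\le\ell/2+2$,
\[
|z(t)-z_0(t)|\le\delta+\frac{0.02}{1-e^{-T}}+e^{-10}<0.021.
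\]
The three terms account for the error away from the jumps, the error near the jumps, and the earlier pulses of $\chi$. Consequently
\begin{equation}\label{close}
|F-G|\le0.042,\qquad |F'-G'|\le0.042\qquad\text{on }[-(T-\ell)/2,\ \ell/2].
\end{equation}
The same argument for $1-p$ gives these bounds with $h-F(\ell+\cdot)$ in place of $F$, on $[-\ell/2,(T-\ell)/2]$.

Since $G(0)=h-1+e^{-h}$, the second component of \eqref{map} is within $0.084$ of $2(1-e^{-h})\in[1.26,1.73]$. Also $|\int_0^Tp-\ell|\le0.02+\delta T$ and $|\xi_*|/c\le0.001$. The third component therefore differs from $\alpha\Delta$ by at most $3+\delta T\le\alpha\Delta/2$. So \eqref{map} preserves the set of triples, and Schauder's theorem gives a fixed point.

\paragraph{Removing the truncation}
At the fixed point, $u=F-F(0)$ extends periodically and $u(0)=u(\ell)=0$. The function $G$ is nondecreasing. On $[-1/2,1/2]$ it satisfies
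\[
G'\ge\min\{1-e^{-1/2},\ e^{-1/2}(1-e^{-1})\}>0.38.
\]
By \eqref{close}, $u(t)\operatorname{sgn}t\ge0.3|t|$ for $|t|\le1/2$. On the rest of the interval in \eqref{close}, $u(t)\operatorname{sgn}t\ge0.19-0.084$. The corresponding bounds hold around $\ell$, with the sign reversed.

Thus, at distance at least $1/200$ from the jumps, $u>0.001$ where $\chi=1$ and $u<-0.001$ where $\chi=0$. By \eqref{gain}, $|\sigma(cu)-\chi|\le e^{-c/1000}\le\delta$ at those points. Hence $p=\sigma(cu)$ everywhere. For $\xi=cu$, the third fixed point equation gives
\[
\dot\xi+\xi=c\int_t^{t+h}p-cF(0)=\xi_*-c\int_{t-\Delta}^t(p-\alpha).
\]
This is \eqref{scalar}. The claim about the shares follows from $\delta<0.001$.
\end{proof}

Let $\lambda_{gl}$ be the infimum of the arrival rates at which global asymptotic stability fails. For $D=0$ and $N\ge\mu\Delta\ge160$, Theorem \ref{many} and \eqref{macrit} give
\[
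\boxed{\ \tfrac12N\mu\log(\mu\Delta)\le\lambda_{gl}\le2CN\mu\log(\mu\Delta),\qquad \lambda_{cr}>\tfrac12N\mu^2\Delta.\ }
\]
More generally, for $D=0$ the ratio $\lambda_{gl}/\lambda_{cr}$ tends to zero whenever $N$ and $\mu\Delta$ both tend to infinity.

\section{Conclusion and Future Research}\label{sec_end}

For two queues and any admissible delay, the threshold obtained by linearization guarantees a return to balance from every initial state. For three or more queues and a long moving average, it does not. A manager of such a system can rely on Theorem \ref{main}(b) instead. In particular, the critical total arrival rate of two queues is safe for any number of queues.

Three questions remain. We have not shown that the periodic solutions of Section \ref{sec_MA} attract nearby solutions. For $N<\mu\Delta$, the bounds in Theorem \ref{many} can differ by a factor of order $\log N$. Finally, for a pure constant delay and $N\ge3$, our results do not decide whether global stability extends all the way to $\lambda_{cr}$.

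\end{document}
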